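# A Nearly Root-n Rate Without Smoothness in Quantile Single-Index Models for Zero-Inflated Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-part quantile single-index models let every conditional quantile of the positive part have its own index direction and its own unknown link. Existing theory assumes smooth links and gives the rate of univariate nonparametric regression. We show that both the assumption and the slower rate disappear when the direction keeps turning as the quantile level changes. For a continuous positive part, the whole conditional distribution function can then be estimated at rate $n^{-1/2}$, up to logarithms, uniformly over responses and interior covariate values. No smoothness or monotonicity of the links, no conditional density and no moments are assumed. More generally, we determine the minimax rate, up to logarithms, in terms of the speed of turning, the available smoothness, and the size of the atoms of a count outcome. One rank-based estimator attains all these rates without knowing any of the three quantities. Its quantile curves are non-negative and do not cross, and its guarantees hold through the change point between zero and positive values.

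## 1 Introduction

Microbial abundances and many other outcomes are zero for a large share of subjects and widely dispersed for the rest. Two-part models treat the chance of a positive value and the law of the positive values separately. Ling et al. (2022) used linear quantile regression (Koenker and Bassett, 1978) for the second part. Wang and Wang (2025) replaced the linear function at level $t$ by $G_t(\beta_t^\top x)$, where both the unknown link $G_t$ and the direction $\beta_t$ depend on $t$. Lyu et al. (2026) give a copula-based alternative.

This flexibility appears to have a price. The linear model gives root-$n$ quantile curves. With $J_n$ spline functions and links of smoothness $r>3/2$, Wang and Wang obtain the rate $J_n^{1/2}n^{-1/2}+J_n^{-r}$, which is at best $n^{-r/(2r+1)}$. That rate is the usual benchmark in single-index quantile regression (Wu et al., 2010; Kong and Xia, 2012; Ma and He, 2016), where each level is fitted separately. In a two-part model, however, a fixed quantile of the outcome corresponds to different levels $t$ for different subjects. The single-index structure is therefore assumed at all levels together. We ask what this joint assumption is worth.

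Pooling levels is known to reduce asymptotic variances (Zou and Yuan, 2008; Zhao and Xiao, 2014; Chen et al., 2017). Kato and Sasaki (2026) use linearity across levels to reach the root-$n$ rate for an unconditional partial effect. Regression functions whose level sets turn along a curve have also been studied, with univariate nonparametric rates as the target (Kereta et al., 2019; Wu and Maggioni, 2024). We know of no earlier nearly parametric rate for a conditional distribution with unrestricted links.

The mechanism can be seen from the conditional distribution function of the positive part,
$$F_y(x)=\int_0^1 1\{G_t(\beta_t^\top x)\le y\}\,dt. \tag{1.1}$$
A feature of $F_y$ with width $w$ and normal direction $\theta$ can come only from levels at which $\beta_t$ is within about $w$ of $\theta$. If the index turns, those levels have measure about $w$. An average over a slab of width $w$ has variance about $1/(nw)$. But only a fraction $w$ of the observations in the slab carry the feature, namely those whose responses rank near $y$. Discarding the others reduces the variance to $1/n$, whatever the width. Only logarithmically many widths are needed.

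We make three contributions. First, we prove an analogue of the inequality of Dvoretzky et al. (1956) for this model: the uniform error is $n^{-1/2}$ times a power of $\log n$, with no assumption on the links. Second, we find the minimax rate up to logarithms for slower turning and for discrete outcomes. Third, we give one estimator that adapts to all these cases. It does not need the directions $\beta_t$ to be identifiable.

Several tools are borrowed. The kernels are localized ridgelets (Candès, 2003). The weights are calibrated in the spirit of Deville and Särndal (1992). Windows are chosen by intersecting confidence intervals (Lepski, 1990; Goldenshluger and Nemirovski, 1997). The idea that non-crossing lines force Lipschitz regularity is familiar from the eikonal equation (Jabin et al., 2002).

## 2 Methods

### 2.1 Notations and model

We observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^d$, $d\ge2$ fixed, and $Y\ge0$. Write
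$$p(x)=P(Y>0\mid X=x),\qquad F_y(x)=P(Y\le y\mid X=x,\ Y>0),$$
and $Q(t,x)=\inf\{y:F_y(x)\ge t\}$. Thus $Q(t,x)\le y$ if and only if $F_y(x)\ge t$. The conditional $\tau$-quantile $Q_Y(\tau\mid x)$ of $Y$ is zero up to the change point $\tau=1-p(x)$. Beyond it, it equals $Q(1-(1-\tau)/p(x),x)$.

Let $\mathcal X=\{x:|x|\le d+3\}$ and $L\ge1$.

**Assumption 1.**

(a) On $\mathcal X$, the measure $P(X\in\cdot\,,\,Y>0)$ has a Lebesgue density $f$ with $1/L\le f\le L$.

(b) For all $t\in(0,1)$ and $x\in\mathcal X$, we have $Q(t,x)=G_t(\beta_t^\top x)$. Here $t\mapsto\beta_t$ is a Borel map into the unit sphere, and the $G_t$ are otherwise unrestricted.

The loss is
$$\|\widehat F-F\|=\sup_{|x|\le1}\ \sup_{y\ge0}|\widehat F_y(x)-F_y(x)|.$$
The radii are only a normalization. If the assumptions hold on an open set, any compact subset is handled by rescaling and a finite cover. Discrete covariates are handled within strata, with $\beta_t$ the normalized coefficient of the continuous covariates.

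For unit vectors put $\delta(\beta,\theta)=\{1-(\beta^\top\theta)^2\}^{1/2}$. This is a metric on lines through the origin.

### 2.2 Estimation

Set
$$\lambda=\log n,\quad K=\lambda^3,\quad J=\lfloor\tfrac12\log_2n\rfloor,\quad w_j=2^{-j},\quad h_j=w_j/K.$$
Partition the unit sphere into polynomially many cells of diameter at most $n^{-d-2}$. Choose a point $\theta$ in each cell, and let $a_\theta$ be the area of that cell. Sums and maxima over $\theta$ run over these points. We estimate at each point $x_0$ of a $1/n$-net of the unit ball, of polynomial size. Elsewhere we use the nearest net point.

**Step 1: kernels.** Fix an even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and satisfies $|\chi^{(m)}|\le C^{m+1}(m!)^2$ for all $m$. The usual cutoff built from $e^{-1/u}$ has these properties. Let $W(z)=\chi(|z|)$, let $\phi_h$ have Fourier transform $\chi(h|\xi|)$, and put
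$$\psi(u)=(2\pi)^{-d}\int_0^\infty\rho^{d-1}\{\chi(\rho)-\chi(2\rho)\}\cos(\rho u)\,d\rho .$$
With $z=x-x_0$, define for $1\le j\le J$
$$k_0(x)=K^{1-d}W(z)\phi_{h_0}(z),\qquad k_{j\theta}(x)=h_j^{-1}\psi(\theta^\top z/h_j)\,W(z)\,1\{|\theta^\top z|\le w_j\}.$$
Each kernel $k$ has a width $w$ and a slab $A$. For $k_0$, they are $w=1$ and $A=\{|z|\le1\}$. For $k_{j\theta}$, they are $w=w_j$ and $A=\{|z|\le1,\ |\theta^\top z|\le w_j\}$. In both cases $k$ is supported in $A$ and $|k|\le CK/w$. Its coefficient is
$$c(y)=\int k(x)F_y(x)\,dx.$$
Steps 2 and 3 are applied to each kernel, and we drop the subscripts there.

**Step 2: calibration.** Let $I=\{i:Y_i>0,\ X_i\in A\}$, $N=|I|$ and $B=\lambda K/(nw)$. A *strip* is a set $H=\{x:\beta^\top x\in\mathcal J\}$, where $\beta$ is any unit vector and $\mathcal J$ is any interval. Let $N_H=\#\{i\in I:X_i\in H\}$. Choose weights $|v_i|\le B$, $i\in I$, such that
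$$\Big|\sum_{i\in I}v_i1_H(X_i)-\int_Hk\Big|\le B\sqrt{\lambda(N_H+\lambda)}\quad\text{for every strip }H. \tag{2.1}$$
Take the solution of least Euclidean norm, or zero if there is no solution. Put
$$S(y)=\sum_{i\in I}v_i1\{Y_i\le y\}.$$

**Step 3: subtracting a running median.** Let $Y_{(1)}\le\dots\le Y_{(N)}$ be the responses in $I$. Let $m_0$ be the larger of $\lambda$ and the greatest multiplicity of a value among them. For each power of two $m\ge m_0$, put $l=(\#\{i\in I:Y_i\le y\}-m)_+$ and
$$T_m(y)=\begin{cases}S(y)-\operatorname{med}\{S(Y_{(l+1)}),\dots,S(Y_{(l+m)})\},&m\le N,\\ S(y),&m>N.\end{cases}$$
Let $\epsilon(m)=B\lambda\sqrt m$ and $\mathcal I_m=[T_m(y)-\epsilon(m),\,T_m(y)+\epsilon(m)]$. Find the smallest $m$ for which $\bigcap_{m'\ge m}\mathcal I_{m'}$ is nonempty. Let $\hat c(y)$ be the point of this intersection nearest to zero.

**Step 4: one cluster of directions per scale.** For each $y$ and $j$, let $\hat\theta_j$ maximize $|\hat c_{j\theta}(y)|$, with ties broken by a fixed rule. With $S_0$ the partial sum for $k_0$, set
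$$\widetilde F_y(x_0)=K^{d-1}\Big\{S_0(y)+\sum_{j=1}^Jw_j^{1-d}\sum_{\theta:\,\delta(\theta,\hat\theta_j)\le6w_j}a_\theta\,\hat c_{j\theta}(y)\Big\}. \tag{2.2}$$
Finally, $\widehat F_y$ is the running maximum of $\widetilde F_y$ in $y$, truncated to $[0,1]$ and set to one for $y\ge\max_iY_i$.

All tuning quantities are functions of $n$ and $d$. The positive responses enter only through their order and their position relative to $y$.

### 2.3 Construction of quantile curves and average quantile effects

Let $\hat p$ be an estimator of $p$ with values in $[0,1]$, such as the logistic fit. Define
$$\widehat Q_Y(\tau\mid x)=\inf\{y\ge0:\ 1-\hat p(x)+\hat p(x)\widehat F_y(x)\ge\tau\},\qquad\inf\emptyset=\infty.$$
These curves are non-negative and nondecreasing in $\tau$. They need no interpolation near the change point.

An average quantile effect is an average of differences $Q_Y(\tau\mid x)-Q_Y(\tau\mid x')$ over a given distribution of pairs $(x,x')$ in the unit ball. We estimate it by substituting $\widehat Q_Y$.

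### 2.4 Assumptions for asymptotic properties

The rate is governed by how long the index can stay near one direction. For $\eta\ge0$, let
$$E_\eta(\theta,w)=\{t\in(0,1):\ \delta(\beta_s,\theta)\le w\text{ for some }s\in[t,t+\eta]\cap(0,1)\},$$
and let $\Omega_\eta(w)$ be the supremum of its Lebesgue measure over all unit vectors $\theta$.

**Assumption 2 (turning).** $\Omega_0(w)\le Lw$ for all $w>0$.

This holds for some $L$ whenever the unit vector $\beta_t$ is continuously differentiable on $[0,1]$ with nonvanishing derivative. It also allows paths that jump or cross themselves.

The next assumption covers slower turning and count outcomes. For $r\ge1$ and $m=\lceil r\rceil-1$, let $\|\cdot\|_r$ be the Hölder norm on $\{|x|\le d+1\}$. It is the maximum of the sup norms of the derivatives up to order $m$ and the $(r-m)$-Hölder seminorms of those of order $m$. In particular, $\|\cdot\|_1$ is a Lipschitz norm.

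**Assumption 3.** For some $\alpha\in[0,1]$, $r\ge1$ and $\eta\in[0,1]$:

(a) $P(Y=y\mid X=x,\ Y>0)\le\eta$ for all $y$ and all $x\in\mathcal X$;

(b) $\Omega_\eta(w)\le L(w^\alpha+\eta)$ for all $w>0$;

(c) $\|F_y\|_r\le L$ for all $y$.

Let $\mathcal P(\alpha,r,\eta)$ be the class of laws satisfying Assumptions 1 and 3. Smoothness is placed on $F_y$, so that the class is unchanged by increasing continuous rescalings of the positive values.

When $\alpha=0$, part (b) is no restriction. For $\alpha>0$, suppose $(0,1)$ splits into finitely many intervals on each of which $\delta(\beta_s,\beta_t)\ge\kappa|s-t|^{1/\alpha}$, with $\kappa>0$. Then (b) holds for every $\eta$, with one value of $L$.

### 2.5 Asymptotic properties for estimation

The main result makes no smoothness assumption.

**Theorem 1.** *Under Assumptions 1 and 2, every $F_y$ is $2L$-Lipschitz on $\{|x|\le d+1\}$. If the positive part has no atoms, there is $C=C(d,L)$ such that, for every $n\ge4$, with probability at least $1-1/n$,*
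$$\|\widehat F-F\|\le C\,\frac{(\log n)^{3d+4}}{\sqrt n}.$$

The same estimator adapts to the general case. Put
$$\rho_n=n^{-r/(2r+1-\alpha)}+(\eta/n)^{r/(2r+1)}.$$

**Theorem 2.** *There is $C=C(d,L,r)$ such that, for every $P\in\mathcal P(\alpha,r,\eta)$ and every $n\ge4$, with probability at least $1-1/n$,*
$$\|\widehat F-F\|\le C(\log n)^{3d+4}\rho_n .$$

These rates are optimal up to the power of the logarithm. Some logarithmic factor is unavoidable, however large $r$ is.

**Theorem 3.** *Let $L$ be large enough in terms of $d$ and $r$.*

*(i) There is $\kappa>0$ such that, for all large $n$, all $\alpha$ and $\eta$, and every estimator $F^*$,*
$$\sup_{P\in\mathcal P(\alpha,r,\eta)}P\Big\{\|F^*-F\|\ge\kappa\Big(\rho_n+\frac{\log n}{\sqrt n}\Big)\Big\}\ge\frac14 .$$

*(ii) Under Assumption 1 alone, no estimator is uniformly consistent, even if the positive part has no atoms.*

The main cases are as follows.

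| Index | Largest atom | Smoothness assumed | Minimax rate, up to logarithms |
|---|---|---|---|
| may be constant | $0$ | $r$ | $n^{-r/(2r+1)}$ |
| turns with exponent $\alpha$ | $0$ | $r$ | $n^{-r/(2r+1-\alpha)}$ |
| turns steadily | $0$ | none | $n^{-1/2}$ |
| turns steadily | $\eta$ | none | $n^{-1/2}+(\eta/n)^{1/3}$ |

In the last row, Assumption 2 and Assumption 3(b) with $\alpha=1$ are imposed. Theorem 1 then supplies 3(c) with $r=1$.

**Corollary 1.** *Assume all the conditions of Theorem 1. Suppose that $\sup_{|x|\le1}|\hat p(x)-p(x)|=O_P(n^{-1/2})$, as in a regular logistic model. Put $\Delta_n=(\log n)^{3d+5}/\sqrt n$. With probability tending to one, simultaneously for all $|x|\le1$ and $\tau\in(0,1)$,*
$$\widehat Q_Y(\tau-\Delta_n\mid x)\le Q_Y(\tau\mid x)\le\widehat Q_Y(\tau+\Delta_n\mid x).$$
*Suppose also that $Q_Y(\cdot\mid x)$ is Lipschitz on $[0,\tau_1]$, uniformly in $|x|\le1$. Then for each $\tau_0<\tau_1$, the estimated quantile curves and average quantile effects have error $O_P(\Delta_n)$, uniformly over $|x|\le1$ and $\tau\le\tau_0$.*

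All proofs are in the Supplementary Materials below.

## 3 Examples

**Rough links and heavy tails.** Let $g$ be any function on $\mathbb R^2$ with Lipschitz constant at most $1/(2d+8)$. Let $\Phi$ be any positive, continuous, strictly increasing function. Then
$$Q(t,x)=\Phi\{t+g(t,\,x_1+tx_2)\}$$
is strictly increasing in $t$ for $x\in\mathcal X$. Its direction is proportional to $e_1+te_2$, so Theorem 1 applies. The links need not be monotone, and $\Phi$ can be chosen so that no conditional density exists. Adding a term such as $\log\{t/(1-t)\}$ inside $\Phi$ allows arbitrarily heavy tails.

**A published coefficient path.** In the simulations of Wang and Wang (2025), the coefficients of the four continuous covariates are
$$\big(2.2t^2,\ \ \tfrac23t^2-\tfrac13t+0.4,\ \ -0.1\sin2\pi t,\ \ 2t-0.6t^2\big).$$
The ratio of the first entry to the fourth has positive derivative on $(0,1]$. The ratio of the fourth to the second has positive derivative at $0$. This path therefore satisfies Assumption 2.

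**Counts.** With a steadily turning index, the nearly root-$n$ rate persists as long as no positive count has conditional probability above $n^{-1/2}$. Overdispersion tends to make atoms smaller, so here it helps estimation.

## 4 Discussion

Letting the direction depend on the quantile level is usually seen as an enlargement of the single-index model. Our results show that the laws with a steadily turning direction are much easier to estimate than those with a fixed one. For them, leaving the links unrestricted costs only logarithmic factors relative to linear quantile regression.

The results have limits. The upper and lower bounds differ in the power of $\log n$, and we have not found the exact power. The estimator was designed to establish the rate. Its constants are large, the band in Corollary 1 is conservative, and we report no numerical study. The dimension is fixed, the target covariates are interior, and the model must hold exactly at all levels. The case $\alpha<1$ with less than Lipschitz smoothness remains open.

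## Supplementary Materials

Throughout, $C$ depends only on $d$, $L$ and $r$. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$, uniformly over the class and over all other indices. In the upper bounds we may assume that $n$ is large, because $\|\widehat F-F\|\le1$.

### S1 Consequences of non-crossing

We use two elementary facts. First,
$$|\beta^\top z|\le|\theta^\top z|+\delta(\beta,\theta)|z|. \tag{S1}$$
Second, call a *slide* a move along the projection of $\beta$ onto $\beta'^\perp$. A slide of length at most one keeps $\beta'^\top x$ fixed. It can change $\beta^\top x$ by any amount of absolute value at most $\delta(\beta,\beta')$.

Fix $|x_0|\le d+1$ and $0<w\le1$. Say that level $t$ *switches at* $(y,w)$ if
$$u\mapsto1\{Q(t,x_0+u\beta_t)\le y\}$$
is not constant on $[-w,w]$. All points used in the next proof are within distance two of $x_0$, and so lie in $\mathcal X$.

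**Lemma 1.** *Under Assumption 1(b), the following hold.*

*(a) If $s$ and $t$ both switch at $(y,w)$, then $\delta(\beta_s,\beta_t)\le2w$.*

*(b) If $0<|x-x_0|\le1$, then $|F_y(x)-F_y(x_0)|\le\Omega_0(2|x-x_0|)$.*

*(c) Suppose that Assumption 3(a) holds, that $s$ switches at $(y,w)$, and that $\delta(\beta_s,\theta)\le w$. If $|x-x_0|\le1$, $|\theta^\top(x-x_0)|\le w$ and $Q(t,x)=y$, then $t\in E_\eta(\theta,4w)$.*

*Proof.* (a) Let $s<t$. Choose $u,u'\in[-w,w]$ with
$$Q(t,x_0+u\beta_t)\le y<Q(s,x_0+u'\beta_s).$$
The $\beta_s$-indices of these two points differ by at most $2w$. If $\delta(\beta_s,\beta_t)>2w$, slide the first point until its $\beta_s$-index equals that of the second, keeping its $\beta_t$-index fixed. At the resulting point $x$ we have $Q(t,x)\le y<Q(s,x)$. This contradicts monotonicity in the level.

(b) Every $t$ strictly between $F_y(x)$ and $F_y(x_0)$ switches at $(y,|x-x_0|)$. By (a), all the corresponding directions are within $2|x-x_0|$ of any one of them.

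(c) If $\delta(\beta_t,\beta_s)\le3w$, then $\delta(\beta_t,\theta)\le4w$ and we are done. Suppose instead that $\delta(\beta_t,\beta_s)>3w$. By (S1), $|\beta_s^\top(x-x_0)|\le2w$. Sliding from $x$ therefore gives points $x'$ and $x''$ with
$$Q(t,x')=Q(t,x'')=y,\qquad Q(s,x')\le y<Q(s,x'').$$
The inequality at $x''$ forces $s>t$. The inequality at $x'$ then forces $Q(\cdot,x')=y$ on $[t,s]$. Hence $s-t\le\eta$, and $t\in E_\eta(\theta,w)$. ∎

### S2 The coefficients

In S2 and S3, $P\in\mathcal P(\alpha,r,\eta)$ and $|x_0|\le1$. For $j\ge1$ and $w=w_j$, call $(y,\theta)$ *active* if some level $s$ with $\delta(\beta_s,\theta)\le w$ switches at $(y,2w)$.

**Lemma 2.** *Uniformly in $y$ and $x_0$,*
$$F_y(x_0)=K^{d-1}\Big\{c_0(y)+\sum_{j=1}^Jw_j^{1-d}\sum_\theta a_\theta c_{j\theta}(y)\Big\}+O(n^{-1/2}). \tag{S2}$$
*For $j\ge1$ and $w=w_j$, the following also hold.*

*(a) $|c_{j\theta}(y)|\le Cw^r$.*

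*(b) $c_{j\theta}(y)$ is negligible unless $(y,\theta)$ is active.*

*(c) If $(y,\theta)$ and $(y,\theta')$ are active, then $\delta(\theta,\theta')\le6w$.*

*(d) If $x$ is in the slab of $k_{j\theta}$ and $(Q(t,x),\theta)$ is active, then $t\in E_\eta(\theta,8w)$.*

*Proof.* Translate so that $x_0=0$, and write $h=h_j$. In this proof a hat denotes a Fourier transform. The derivative bounds on $\chi$ and integration by parts give, for some $\kappa>0$,
$$|\psi(u)|\le Ce^{-\kappa\sqrt{|u|}},\qquad|\hat W(\xi)|\le Ce^{-\kappa\sqrt{|\xi|}}.$$
Also, $\hat\psi$ is supported in $\{1/4\le|\rho|\le1\}$, so all moments of $\psi$ vanish.

Let $\tilde k(x)=h^{-1}\psi(\theta^\top x/h)W(x)$ be the untruncated kernel. Then $\|k_{j\theta}-\tilde k\|_{L^1}\le Ce^{-\kappa'\sqrt K}$ for some $\kappa'>0$. This is negligible, since $\sqrt K=(\log n)^{3/2}$. We may therefore compute with $\tilde k$.

Fourier inversion in polar coordinates gives
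$$\phi_h(x)-\phi_{2h}(x)=h^{-d}\int_{S^{d-1}}\psi(\theta^\top x/h)\,d\theta.$$
The kernel $\tilde k$ is $Ch^{-2}$-Lipschitz in $\theta$. After multiplication by $W$, replacing this integral by the sum over cells therefore costs at most $Ch^{-d-1}n^{-d-2}\le C/n$. Summing over $j$ shows that the main term of (S2) equals $\int\phi_{h_J}WF_y+O(\lambda/n)$. The function $WF_y$ is Lipschitz on $\mathbb R^d$, so this integral is $F_y(0)+O(h_J)$. This proves (S2).

For (a), expand $WF_y$ by Taylor's formula in the direction $\theta$, about the hyperplane $\theta^\perp$. The polynomial part integrates to zero against $\psi$. The remainder contributes at most $Ch^r$.

For (b), note that
$$\hat{\tilde k}(\xi)=\frac1{2\pi h}\int\hat\psi(\rho)\,\hat W(\xi-\rho\theta/h)\,d\rho.$$
On the support of $\hat\psi$ we have $|\rho|/h\ge K/4$. Hence $\int\tilde k=\hat{\tilde k}(0)$ is negligible.

Now let $\delta(\beta,\theta)>w$. Then $\rho\theta/h$ is at distance at least $K/4$ from the line $\mathbb R\beta$. So $\int|\hat{\tilde k}(s\beta)|\,ds$ is negligible. The function $s\mapsto\hat{\tilde k}(s\beta)$ is the Fourier transform of $u\mapsto\int_{\beta^\top x=u}\tilde k$, which is supported in $[-1,1]$. Consequently,
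$$\sup_{|g|\le1}\Big|\int k_{j\theta}(x)\,g(\beta^\top x)\,dx\Big|\ \text{ is negligible whenever }\delta(\beta,\theta)>w. \tag{S3}$$

By (1.1),
$$c_{j\theta}(y)=\int_0^1\int k_{j\theta}(x)\,1\{G_t(\beta_t^\top x)\le y\}\,dx\,dt.$$
Let $(y,\theta)$ be inactive. If $\delta(\beta_t,\theta)>w$, the inner integral is negligible by (S3). Otherwise $t$ does not switch at $(y,2w)$, and (S1) gives $|\beta_t^\top x|\le2w$ on the slab. The indicator is then constant on the slab. The inner integral is $0$ or $\int k_{j\theta}$, and is again negligible.

Parts (c) and (d) follow from Lemma 1(a) and Lemma 1(c), applied with $2w$ in place of $w$. ∎

### S3 The partial sums

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Fix $b>0$ and a class of sets with VC dimension at most $V$. With probability at least $1-n^{-b}$, every set $D$ in the class satisfies
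$$|N_D-nP(D)|\le C(V,b)\sqrt{\lambda(N_D+\lambda)}, \tag{S4}$$
where $N_D$ is the number of observations in $D$.

For a given kernel and an interval $\mathcal J$, write $N(\mathcal J)=\#\{i\in I:Y_i\in\mathcal J\}$.

**Lemma 3.** *For large $n$, with probability at least $1-1/n$, the following hold for all net points and all kernels.*

*(a) For all $0\le y<y'$,*
$$|S(y')-S(y)-c(y')+c(y)|\le CB\sqrt{\lambda\{N((y,y'])+\lambda\}}.$$

*(b) For $j\ge1$, let $N^*$ be the number of $i\in I$ for which $(Y_i,\theta)$ is active. Then*
$$m_0+N^*\le C\{nw(w^\alpha+\eta)+\lambda\}.$$

*Proof.* There are polynomially many kernels. It suffices to treat one of them, with failure probability $O(n^{-b})$ for a large fixed $b$.

*Existence of weights.* Consider $v(x)=k(x)/\{nf(x)\}$, which is bounded by $M=CB/\lambda$. Write its positive and negative parts as
$$v^\pm=M\int_0^11\{v^\pm>Ms\}\,ds.$$
The sets $\{Y>0,\ X\in A\cap H,\ v^\pm(X)>Ms\}$ are intersections of strips with a nested family. Their VC dimension is therefore bounded in terms of $d$. Apply (S4) and integrate over $s$. The weights $v(X_i)$ satisfy (2.1) with $CB/\lambda$ in place of $B$. So (2.1) has a solution.

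*Response noise.* Condition on all the pairs $(X_i,1\{Y_i>0\})$. This fixes $I$ and the selected weights. For $i\in I$ we can write $Y_i=Q(U_i,X_i)$, with independent uniform variables $U_i$. Let $\mu$ be the sum of the conditional laws of these responses.

Partition $(0,\infty)$ into at most $2n+1$ pieces, each a single point or an open interval of $\mu$-mass at most one. Every interval $\mathcal J$ lies between two unions of consecutive pieces whose masses differ by at most two. Apply Bernstein's inequality to these $O(n^2)$ unions. For each of the non-negative weight vectors $v'=v^+$, $v'=v^-$ and $v'\equiv B$, we obtain
$$\Big|\sum_{i\in I}v_i'\big[1\{Y_i\in\mathcal J\}-P(Y_i\in\mathcal J\mid X_i,Y_i>0)\big]\Big|\le CB\sqrt{\lambda\{\mu(\mathcal J)+\lambda\}} \tag{S5}$$
for all intervals $\mathcal J$. Here $v^\pm$ now refers to the selected weights. Taking $v'\equiv B$ shows that $N(\mathcal J)+\lambda$ and $\mu(\mathcal J)+\lambda$ are comparable.

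*Calibration error.* Fix $y<y'$ and consider
$$D_t=\{u\in[-1,1]:\ y<Q(t,x_0+u\beta_t)\le y'\}.$$
We claim that, on average over $t$, this set has boundedly many components.

Let $Z_t$ be the total number of solutions $s\in[-\sqrt d,\sqrt d]$ of the $2d$ equations
$$F_y(x_0+se_i)=t,\qquad F_{y'}(x_0+se_i)=t,\qquad i=1,\dots,d.$$
Banach's indicatrix theorem says that the number of solutions of $g(s)=t$, integrated over $t$, equals the total variation of a continuous function $g$. Since $F_y$ and $F_{y'}$ are Lipschitz, $\int_0^1Z_t\,dt\le C$.

For each $t$, some coordinate satisfies $|\beta_t^\top e_i|\ge d^{-1/2}$. The substitution $u=s\beta_t^\top e_i$ identifies $D_t$ with the set where $F_y<t\le F_{y'}$ on a segment of that axis. By continuity, each relative boundary point is counted in $Z_t$. So $D_t$ has at most $\nu_t=1+Z_t$ components, as claimed.

On $A$, the set $\{x:y<Q(t,x)\le y'\}$ is thus a disjoint union of at most $\nu_t$ strips. Let $n_t$ be the number of $X_i$, $i\in I$, in this union. Then $\int_0^1n_t\,dt=\mu((y,y'])$. Apply (2.1) to each strip, and then use (1.1) and the Cauchy–Schwarz inequality:
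$$\begin{aligned}\Big|\sum_{i\in I}v_i(F_{y'}-F_y)(X_i)-\{c(y')-c(y)\}\Big|&\le B\int_0^1\big(\sqrt{\lambda\nu_tn_t}+\lambda\nu_t\big)\,dt\\&\le CB\sqrt{\lambda\{\mu((y,y'])+\lambda\}}.\end{aligned}$$
Together with (S5), this proves (a).

*Counts.* Assumption 1(a) and Bernstein's inequality give $N\le C(nw+\lambda)$. By (S5) for single points, $m_0\le C(N\eta+\lambda)$. By Lemma 2(d), $N^*$ is at most the number of $i\in I$ with $U_i\in E_\eta(\theta,8w)$. That number is conditionally binomial, with mean at most $CN(w^\alpha+\eta)$. Another application of Bernstein's inequality proves (b). ∎

### S4 Proofs of Theorems 1 and 2

We prove Theorem 2 on the event of Lemma 3.

**One coefficient.** Fix $k_{j\theta}$, $y$, and a power of two $m\ge m_0$.

Suppose first that $m\le N$. The half-open interval between $y$ and any of $Y_{(l+1)},\dots,Y_{(l+m)}$ contains at most $m+m_0\le2m$ responses from $I$. The median commutes with shifts and is 1-Lipschitz for the maximum norm. Lemma 3(a) therefore gives
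$$\big|T_m(y)-c(y)+\operatorname{med}\{c(Y_{(l+1)}),\dots,c(Y_{(l+m)})\}\big|\le CB\sqrt{\lambda m}\le\epsilon(m)/2. \tag{S6}$$
If $m>N$, the same bound holds with the median replaced by zero. This follows from Lemma 3(a), because $S(0)=c(0)=0$.

Let $m^*$ be the least power of two exceeding $\max(m_0,2N^*)$. For $m^*\le m\le N$, more than half of the values inside the median in (S6) are negligible, by Lemma 2(b). Hence $c(y)\in\mathcal I_m$ for all $m\ge m^*$. The selection rule then puts $\hat c(y)$ in $\mathcal I_{m^*}$. Since $nw^{1+\alpha}\ge nw^2\ge1$, Lemma 3(b) gives
$$|\hat c(y)-c(y)|\le2\epsilon(m^*)\le C\lambda^{11/2}\Big(\frac{w^\alpha+\eta}{nw}\Big)^{1/2}. \tag{S7}$$

Next let $\bar c=\sup_y|c(y)|$. By (S6), every $\mathcal I_m$ meets $[-2\bar c,2\bar c]$. A nonempty intersection of these intervals therefore meets it too. Since $\hat c(y)$ is the point nearest zero, $|\hat c(y)|\le2\bar c$. By Lemma 2(a),
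$$|\hat c(y)-c(y)|\le Cw^r. \tag{S8}$$

For every $w>0$, comparison at the crossing points shows that
$$\min\Big\{w^r,\Big(\frac{w^\alpha+\eta}{nw}\Big)^{1/2}\Big\}\le\min\Big\{w^r,\Big(\frac{w^{\alpha-1}}n\Big)^{1/2}\Big\}+\min\Big\{w^r,\Big(\frac\eta{nw}\Big)^{1/2}\Big\}\le\rho_n.$$
By (S7) and (S8), every coefficient with $j\ge1$ is thus estimated within $e_n=C\lambda^{11/2}\rho_n$. Lemma 3(a) also gives $|S_0(y)-c_0(y)|\le C\lambda^{9/2}n^{-1/2}\le e_n$.

**One scale.** Fix $j$ and $y$. The cells whose representatives are within $6w_j$ of a given direction have total area at most $Cw_j^{d-1}$. By Lemma 2(c), the same bound holds for the cells with active representatives. There are two cases.

- If $(y,\hat\theta_j)$ is active, the selected cluster contains every active direction. All omitted coefficients are negligible.
- If $(y,\hat\theta_j)$ is inactive, then $\max_\theta|\hat c_{j\theta}(y)|\le2e_n$, and so $\max_\theta|c_{j\theta}(y)|\le3e_n$. The estimated sum runs over one cluster. Up to negligible terms, so does the true sum.

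In both cases,
$$w_j^{1-d}\Big|\sum_{\theta:\,\delta(\theta,\hat\theta_j)\le6w_j}a_\theta\hat c_{j\theta}(y)-\sum_\theta a_\theta c_{j\theta}(y)\Big|\le Ce_n.$$

**All scales.** Compare (2.2) with (S2), and use the Lipschitz bound to pass from the net to the unit ball. This gives
$$\|\widetilde F-F\|\le CK^{d-1}(J+1)e_n+Cn^{-1/2}\le C\lambda^{3d+4}\rho_n.$$
Taking the running maximum and truncating do not increase the error. For $y\ge\max_iY_i$, the function $\widetilde F_y$ is constant, while $F_y\to1$ as $y\to\infty$. So $1-F_y\le2\|\widetilde F-F\|$ there, and the last modification at most doubles the error. This proves Theorem 2.

For Theorem 1, the Lipschitz bound follows from Lemma 1(b) and Assumption 2. Without atoms, the law then belongs to $\mathcal P(1,1,0)$ with $2L$ in place of $L$. In that class $\rho_n=n^{-1/2}$. ∎

### S5 Proof of Theorem 3

Take $X$ uniform on $\mathcal X$ and $p\equiv1/2$. Under the null law $P_0$, let $Q(t,x)=t$. The alternatives have the form
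$$Q(t,x)=t+a\,g(t,\ x_1+\vartheta(t)x_2),$$
where $g$ is smooth and vanishes for $t\notin[1/4,3/4]$, and $\vartheta$ is piecewise linear with $|\vartheta|\le1$. The direction is proportional to $e_1+\vartheta(t)e_2$, so
$$\delta(\beta_s,\beta_t)\ge|\vartheta(s)-\vartheta(t)|/2. \tag{S9}$$
The null law can be represented with the same path.

If $q=\partial_tQ$ satisfies $|q-1|\le1/2$, then $Q(\cdot,x)$ is a quantile function. Its chi-squared divergence from the uniform law is $\int(q-1)^2/q\,dt$. The Kullback–Leibler divergence of the sample from $P_0^n$ therefore satisfies
$$\mathrm{KL}\le Cna^2\iint\{(\partial_tg)^2+\vartheta'(t)^2(\partial_ug)^2\}\,du\,dt. \tag{S10}$$
It suffices to prove a lower bound for each of the three terms in (i). Below, $\kappa>0$ is a small constant.

**The term $\log n/\sqrt n$.** Let $\vartheta(t)=t-1/2$, $h=n^{-1/(4r+8)}$, $a=\kappa/\sqrt n$, and
$$g_0(z)=\int_h^{\sqrt h}\chi(|z|/s)\,\frac{ds}s,\qquad z\in\mathbb R^2.$$
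This function is supported in $\{|z|\le\sqrt h\}$ and has $g_0(0)=\frac12\log(1/h)$. It satisfies $|\nabla g_0(z)|\le C/(h+|z|)$, and its derivatives of order $m\ge1$ are $O(h^{-m})$.

Use the alternatives $g(t,u)=g_0(t-1/2,u-u_i)$, where $u_i=2i\sqrt h\in(0,1]$. There are $M\asymp h^{-1/2}$ of them. The function $ag$ and its derivatives up to order $\lceil r\rceil+1$ tend to zero uniformly. By the implicit function theorem and (S9), these laws belong to $\mathcal P(\alpha,r,\eta)$ for all $\alpha$ and $\eta$.

By (S10), $\mathrm{KL}\le C\kappa^2\log(1/h)\le\frac1{10}\log M$. At $x=u_ie_1$ and $y=1/2+ag_0(0)$, the $i$th alternative has $F_y(x)=1/2$. The null and all other alternatives have $F_y(x)=y$. The laws are thus separated by $ag_0(0)\asymp\log n/\sqrt n$.

By Theorem 2.5 of Tsybakov (2009), any estimator errs by at least half this separation, under one of these laws, with probability at least
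$$\frac{\sqrt M}{1+\sqrt M}\Big(\frac45-\frac1{\sqrt{5\log M}}\Big).$$
This exceeds $1/4$ for large $n$.

**The term $n^{-r/(2r+1-\alpha)}$.** For small $w$, set
$$\ell=w^\alpha/8,\qquad a=\kappa w^r,\qquad g(t,u)=\chi\{(t-1/2)/\ell\}\,\chi(u/w).$$
Let $\vartheta(1/2)=0$, and let $\vartheta$ have slope $w/\ell$ on $|t-1/2|\le\ell$ and slope one elsewhere. By (S9), for $w'\le1$,
$$\Omega_\eta(w')\le4w'+\min(2\ell,\ 4w'\ell/w)+\eta\le5w'^\alpha+\eta.$$
Since $r\ge\alpha$, we have $a/\ell\le8\kappa$. So $|q-1|\le1/2$ when $\kappa$ is small.

To check smoothness, write $F_y(x)=1/2+\ell s$ for $y\in(0,1)$. Then $s$ solves
$$s+(a/\ell)\,\chi(s)\,\chi(x_1/w+sx_2)=(y-1/2)/\ell.$$
Implicit differentiation shows that the derivatives of $s$ in $(x_1/w,x_2)$, of each fixed positive order, are $O(a/\ell)$. The derivatives of $F_y$ of order $m\ge1$ are therefore $O(aw^{-m})$, and $|F_y-y|\le a$. Interpolation gives $\|F_y\|_r\le L$.

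The alternative has $F_{1/2}(0)=1/2-a$, whereas the null has $F_{1/2}(0)=1/2$. By (S10),
$$\mathrm{KL}\le Cna^2w/\ell\le C\kappa^2nw^{2r+1-\alpha}.$$
Choose $w=n^{-1/(2r+1-\alpha)}$, so that $\mathrm{KL}\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Any estimator therefore errs by at least $a/2$, under one of the two laws, with probability at least $3/8$.

**The term $(\eta/n)^{r/(2r+1)}$.** Let $\eta>0$, and use the same pair of laws with $w=(\eta/n)^{1/(2r+1)}$. If $\ell>\eta/4$, then $w^{2r+1-\alpha}<1/n$, and the preceding term dominates. So assume $\ell\le\eta/4$.

Round responses in $(1/2-\eta/2,1/2]$ up to $1/2$. Round those in $(1/2,1/2+\eta/2]$ up to $1/2+\eta/2$. This map is nondecreasing and left-continuous, so it preserves Assumption 1(b). It preserves Assumption 3(c), because each new $F_y$ is one of the old ones. The two atoms have masses within $a\le\eta/4$ of $\eta/2$, so Assumption 3(a) holds.

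The two laws now differ only in these masses, and only when $|x_1|\le Cw$. Hence $\mathrm{KL}\le Cnwa^2/\eta=C\kappa^2$. The separation at $(x,y)=(0,1/2)$ is still $a$, and the same two-point argument completes (i).

For (ii), use the same $g$ with $\vartheta\equiv0$, $\ell=1/8$, a small fixed $a$, and $w=n^{-2}$. The separation is $a$, while (S10) tends to zero. ∎

### S6 Proof of Corollary 1

The true and estimated conditional distribution functions of $Y$ are $1-p(1-F_y)$ and $1-\hat p(1-\widehat F_y)$. They differ by at most $|\hat p-p|+|\widehat F_y-F_y|$. By Theorem 1, this is uniformly at most $\Delta_n$ with probability tending to one.

Inverting gives the stated band. It also gives
$$Q_Y(\tau-\Delta_n\mid x)\le\widehat Q_Y(\tau\mid x)\le Q_Y(\tau+\Delta_n\mid x),$$
where quantiles at non-positive levels are zero. The Lipschitz condition turns this into the bound for the curves. Averaging differences gives the bound for the effects. ∎
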